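\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{DCM Bandits: A Short Proof of the Multiplayer Cascading Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main regret bound of Wang, Shih and Chang for multiplayer cascading bandits with action asymmetry. The known argument counts how often each suboptimal item replaces each optimal one and then combines the counts with a peeling lemma. Ours charges an examined suboptimal item the excess of its own index over its mean. It needs no pairwise counts, no peeling and no confidence event for suboptimal items, and for the usual radius it lowers the leading constant from $12$ to $3$. The bound holds whenever the reward ignores the order of the list. We show that it can fail otherwise, and the same proof supplies the missing terms. We also treat the two settings with reward asymmetry, where one stated rate needs correcting.
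\end{abstract}

\begin{IEEEkeywords}
cascading bandits, dependent click model, information asymmetry, upper confidence bounds, regret analysis
\end{IEEEkeywords}

\section{Introduction}

In a cascading bandit~\cite{kveton15}, a learner shows $K$ items and receives feedback only on those the user examines. The dependent click model (DCM) lets the user continue after a click~\cite{katariya16}. Wang, Shih and Chang~\cite{wsc} study a version in which $M$ players, with $L$ local items each, assemble the list without communicating.

The first of their main results~\cite[Theorem~2]{wsc}, which we take as the main theorem, concerns players who share feedback but cannot see each other's actions. It bounds the regret of an upper confidence bound (UCB) rule by
\begin{equation}\label{eq:target}
R_T\le\sum_{e=K+1}^{L^M}\frac{12}{\Delta_e}\log T+\frac{\pi^2}{3}L^M,
\end{equation}
where $\Delta_e$ is the gap between the $K$-th and $e$-th best joint items. No proof is printed in~\cite{wsc}. The players act as a single learner, and the known proof is that of the identical single-agent bound of Kveton et al.~\cite[Theorem~2]{kveton15}. That proof splits the regret over pairs of a suboptimal and an optimal item. The splitting costs a factor $K$, which a peeling lemma from matroid bandits~\cite{kveton14} then removes.

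\paragraph{Our Contribution.}
We avoid the splitting, so the factor $K$ never arises.
\begin{itemize}
\item \textbf{Problem A (action asymmetry).} We prove~\eqref{eq:target} in three short steps from Hoeffding's inequality (Theorem~\ref{thm:A}). For rewards that depend on the order of the list, we give a counterexample and a corrected bound (Theorem~\ref{thm:order}).
\item \textbf{Problem B (reward asymmetry).} One count of turns covers both first-slot and multi-slot elimination (Theorem~\ref{thm:B}).
\item \textbf{Problem C (both).} One exponential moment covers both kinds of feedback. The term $\log T\log\log T$ stated in~\cite{wsc} has to be replaced by $\log^2T$ (Theorem~\ref{thm:C}).
\end{itemize}

Section~\ref{sec:problem} fixes the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:related} compares the argument with earlier ones. The proofs are in the appendices.

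\section{Problem Statements}\label{sec:problem}

\subsection{Cascading Bandits with Multiple Clicks}

There are $N\ge2$ items with unknown attraction probabilities, labeled for the analysis so that $w_1\ge\dots\ge w_N$. In each round a user scans a list $(a_1,\dots,a_K)$ of $K\le N$ items from the top. An examined item $e$ is clicked with probability $w_e$, and a click in slot $k$ ends the session with probability $v_k$. All these draws are independent. As in~\cite{wsc}, the outcome of every examined slot is observed.

With $y_k=w_{a_k}$, the expected reward is
\[
f(y)=1-\prod_{k=1}^K(1-u_ky_k).
\]
Two choices of $u$ occur in~\cite{wsc}. Problems A--C are introduced with $u_k=1$, which rewards any click. The later choice $u_k=v_k$ rewards a terminating click. In both cases $v_k\le u_k\le1$. We call the reward \emph{order-free} if all $u_k$ are equal. This includes the first reward with arbitrary $v$ and the second with constant $v$.

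The algorithms list items by decreasing score, so, following~\cite{katariya16}, we assume $u_1\ge\dots\ge u_K$. The best list of distinct items is then $(1,\dots,K)$, with value $f^\star=f(w_1,\dots,w_K)$. The regret $R_T$ is the expected sum of $f^\star-f(y)$ over $T$ rounds, and each round contributes at most $1$. Put
\[
\Delta_e=\min\{w_k-w_e:\ k\le K,\ w_k>w_e\},
\]
with $\min\emptyset=\infty$. Thus $\Delta_e=w_K-w_e$ whenever $w_e<w_K$.

Whether a slot is examined is settled before its outcome is drawn. We may therefore draw an i.i.d.\ Bernoulli$(w_e)$ sequence for each item in advance and reveal its next term whenever a sample of $e$ is recorded. Let $\widehat w_n(e)$ be the mean of its first $n$ terms.

\subsection{Multi-Agent Cascading Bandits}

Each of $M$ players has $L\ge2$ local items. An item is now a tuple with one coordinate per player, so $N=L^M$, and each player chooses its own coordinate in every slot. The players may fix a protocol beforehand.

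\paragraph{Problem A.} Feedback is common and the other players' actions are hidden.

\paragraph{Problem B.} Actions are public and each player receives an independent copy of the feedback.

\paragraph{Problem C.} Feedback is independent and actions are hidden.

\section{Main Results}\label{sec:main}

\subsection{Problem A: Information Asymmetry in Actions}

If item $e$ has $n\ge1$ samples before round $t$, its index is
\[
U_t(e)=\widehat w_n(e)+\sqrt{\ell_t/n}.
\]
The radius for Problem~A is left unspecified in~\cite{wsc}. We allow any deterministic $\ell_t$ such that, for a constant $\beta$,
\begin{equation}\label{eq:radius}
\tfrac32\log(t-1)\le\ell_t\le\beta\log T\qquad(N<t\le T).
\end{equation}
The radius of~\cite{kveton15} has $\beta=3/2$. The one used in~\cite{wsc} for Problem~B has $\beta=4$.

\begin{algorithm}[t]
\caption{\texttt{mCascadeUCB-A}~\cite{wsc}, as run by each player}
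\label{alg:A}
\begin{algorithmic}[1]
\STATE In rounds $1,\dots,N$, obtain a sample of every item
\FOR{$t=N+1$ \textbf{to} $T$}
\STATE List the $K$ items of largest index in decreasing order, breaking ties by an agreed rule
\STATE Play own coordinates and record every examined slot
\ENDFOR
\end{algorithmic}
\end{algorithm}

Line~1 of Algorithm~\ref{alg:A} covers both initializations described in~\cite{wsc}. A fixed schedule can put each item first once. Alternatively, infinite indices keep an unsampled item first for as long as one exists. By induction on $t$, all players hold the same data and compute the same list.

\begin{theorem}\label{thm:A}
Let the reward be order-free and let $w_e<w_K$ for all $e>K$. Under Problem~A, Algorithm~\ref{alg:A} satisfies
\begin{equation}\label{eq:main}
R_T\le\sum_{e>K}\frac{\bigl(1+\sqrt{2\beta\log T}\bigr)^2}{\Delta_e}+N+2.
\end{equation}
In particular, if $\beta\le4$, then~\eqref{eq:target} holds for every $T\ge1$.
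\end{theorem}

The hypothesis on $w$ says only that the gaps in the bound of~\cite{wsc} are nonzero. For $\beta=3/2$, the numerator in~\eqref{eq:main} is $(3+o(1))\log T$.

The idea is to raise the attraction of each listed suboptimal item to its index and to leave the optimal items alone. When the optimal items are not underestimated, this already makes the list worth at least $f^\star$. Each suboptimal item then pays only for its own increase, and only when examined. After $n$ samples the increase is about $\sqrt{\log T/n}$, and the item pays only while the increase is at least $\Delta_e$. These payments sum to $O(\log T/\Delta_e)$.

If the reward depends on the order, misordering the best $K$ items also has a cost, and~\eqref{eq:target} has no term for it.

\begin{theorem}\label{thm:order}
For arbitrary $w$ and $u_1\ge\dots\ge u_K$, inequality~\eqref{eq:main} holds with the sum taken over all items. On the other hand, \eqref{eq:target} fails for all large $T$ when $L=M=K=2$, $w=(1,0.95,0,0)$ and $u=v=(1,0)$.
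\end{theorem}

\subsection{Problem B: Information Asymmetry in Rewards}

The remaining algorithms identify the best items in order, so we now assume
\[
\delta:=\min\{w_k-w_{k+1}:\ k\le K,\ k<N\}>0.
\]

The algorithm \texttt{mCascadeUCB-Intervals-Ranking} selects one item in each of $K$ phases. The items not yet selected are the candidates, and they take turns in the first slot in a fixed cyclic order. Each player keeps its own intervals $\widehat w_n(e)\pm2\sqrt{\log T/n}$, unbounded when $n=0$. At the turn of $e$, a player whose interval for $e$ lies wholly below its interval for another candidate deviates from the schedule, and everyone deletes $e$. If nobody deviates, all players record the first slot. In the multi-slot variant they also record the other examined slots, taking at most one sample per item. A phase ends when one candidate remains. After the last phase the selected items are played in order.

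\begin{theorem}\label{thm:B}
Under Problem~B and for $T\ge2$, both variants satisfy
\[
R_T\le\sum_{r=1}^K\sum_{e>r}\frac{93\log T}{(w_r-w_e)^2}.
\]
\end{theorem}

Since $93<(4+4\sqrt2)^2$, this gives the bound of~\cite[Theorem~4]{wsc}. Since $w_r-w_e\ge(\min\{e,K+1\}-r)\delta$, it also gives $R_T=O(N\log T/\delta^2)$. The multi-slot bound in~\cite[Theorem~6]{wsc} does not define its gap, and its proof uses one gap for all items. If that gap is read as $\delta$, each summand there is at least $8\log T/\delta^2$, so that bound follows too.

\subsection{Problem C: Information Asymmetry in Both}

A \emph{sweep} consists of $N$ rounds in which a window of length $K$ moves around an agreed cyclic order, so each item occupies each slot once. Phase $\lambda$ of \texttt{mMDSEE-TopK} begins with $\lambda$ sweeps. Each player then commits to its own empirical top $K$ until the next power of two. Only samples from sweeps are recorded.

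Let $\alpha=1$ if only the first slot is recorded. Otherwise let $\alpha=1+(K-1)p_{\min}$, where $p_{\min}$ is a lower bound on the probability that a slot is examined.

\begin{theorem}\label{thm:C}
Let $0<\varepsilon\le\delta/2$ and $c=3/(8\log^2(4N))$. Under Problem~C,
\[
R_T\le N(1+\log_2T)^2+\frac{2MN\sqrt\pi}{\sqrt{2c\alpha}\,\varepsilon}\exp\Bigl(\frac1{8c\alpha\varepsilon^2}\Bigr).
\]
For every fixed instance with $K=1$ and $u_1=1$, we have $R_T=\Omega(\log^2T)$.
\end{theorem}

The rate $\log T\log\log T$ in~\cite[Theorems~7 and~8]{wsc} is therefore false for this schedule. Our second term has the form given there, but with our own value of $c$.

\section{Related Work}\label{sec:related}

\paragraph{Click-model bandits.}
The closest work is~\cite{kveton15}, which contributed the bound~\eqref{eq:target} and the insight that only examined items need to be charged. Its proof uses an identity for differences of products, a regret decomposition over pairs of items, a two-sided confidence event, a sample threshold for each pair, and the peeling lemma of~\cite{kveton14}. We keep the lower half of the confidence event, for the best $K$ items only, and one elementary inequality for $f$. We never record which item replaces which, so the pair events, thresholds and peeling all disappear. Katariya et al.~\cite{katariya16} analyze a KL index in the DCM by reduction to~\cite{kveton15}. Their general bound already contains terms for ordering the best items.

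\paragraph{Techniques from general bandits.}
Inequality~\eqref{eq:smooth} is a one-sided form of the triggering-probability smoothness of Wang and Chen~\cite{wangchen}. They raise every arm to its index, and their general bound carries a factor $K$. Raising only the suboptimal items is what ensures that each nonzero charge here is at least $\Delta_e$. Replacing observation probabilities by observation indicators is also done in~\cite{kveton15,liu23}. Summing expectations over sample counts is standard in the analysis of UCB~\cite[Chapter~8]{ls}, and our Step~3 is a weighted version of that calculation.

\paragraph{Decentralized and multiplayer bandits.}
Coordination through common statistics and tie-breaking comes from~\cite{chang22}, and signaling by deviation from~\cite{chang23}. The phased schedule goes back to~\cite{vakili13,chang22}. Our proof of Theorem~\ref{thm:B} is the elimination argument of~\cite{wsc}, completed to count the winner's turns and the failure event. Our proof of Theorem~\ref{thm:C} keeps their split into exploration and commitment and their Gaussian integral. Neither proof needs their lemma on the number of observations in lower slots.

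\section{Conclusion}

The regret bound for action asymmetry follows from charging each examined suboptimal item the excess of its index. The argument handles multiple clicks directly, improves the constants, and extends to order-dependent rewards.

\paragraph{Open problems.}
We have not determined the best constant in~\eqref{eq:main}. It would also be useful to know whether the same charge can replace the separate peeling argument that~\cite{kveton15} uses for KL indices.

\appendices

\section{A Standard Lemma}

\begin{lemma}[Hoeffding~\cite{hoeffding}]\label{lem:H}
Let $X\in[0,1]$ have mean $w$. Then $\E\exp(s(X-w))\le\exp(s^2/8)$ for all real $s$. If $\widehat w_n$ is the mean of $n$ independent copies of $X$, then for $z\ge0$ and either sign,
\[
\Prob\bigl(\pm\sqrt n\,(\widehat w_n-w)\ge z\bigr)\le\exp(-2z^2).
\]
\end{lemma}

\section{Proof of Theorem~\ref{thm:A}}

\begin{proof}
Let $h_e(z)=z$ if $z\ge\Delta_e$ and $h_e(z)=0$ otherwise. This function is nonnegative and nondecreasing.

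\textbf{Step 1: optimism.}
Call a round $t>N$ \emph{optimistic} if $U_t(e)\ge w_e$ for all $e\le K$. By Lemma~\ref{lem:H} and a union bound over $e\le K$ and the sample count $n\le t-1$, this fails with probability at most $K(t-1)\exp(-2\ell_t)\le K(t-1)^{-2}$. The first $N$ rounds and the non-optimistic rounds thus contribute at most $N+K/(N-1)\le N+2$ to $R_T$.

\textbf{Step 2: one round.}
Condition on a past that makes round $t$ optimistic. With $y_k=w_{a_k}$, define
\[
x_k=\begin{cases}y_k&\text{if }a_k\le K,\\ \min\{1,U_t(a_k)\}&\text{if }a_k>K.\end{cases}
\]
There are as many listed items $e>K$ as omitted items $e'\le K$, and any two such items satisfy
\begin{equation}\label{eq:beats}
U_t(e)\ge U_t(e')\ge w_{e'}\ge w_K.
\end{equation}
So $x\ge y$, and $x$ dominates a rearrangement of $(w_1,\dots,w_K)$. As $f$ is symmetric and nondecreasing, $f^\star\le f(x)$.

Splitting by the first successful slot gives $f(x)=\sum_ku_kx_k\prod_{j<k}(1-u_jx_j)$. Replacing $x_j$ by $y_j$ inside the products can only increase this sum. Subtracting the same formula for $f(y)$ and using $v_j\le u_j\le1$, we get
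\begin{equation}\label{eq:smooth}
f(x)-f(y)\le\sum_k(x_k-y_k)\prod_{j<k}(1-v_jy_j).
\end{equation}
The product is the probability that slot $k$ is examined. The factor $x_k-y_k$ is zero if $a_k\le K$. If $a_k=e>K$, it is at most $U_t(e)-w_e$, which equals $h_e(U_t(e)-w_e)$ by~\eqref{eq:beats}. So if every examined item $e>K$ is charged $h_e(U_t(e)-w_e)$, the expected charge covers the regret of the round.

\textbf{Step 3: one item.}
Each examination raises the sample count, so $e$ is charged at most once for each count $n\ge1$. By~\eqref{eq:radius}, its total charge is at most
\[
S_e=\sum_{n\ge1}h_e\Bigl(\widehat w_n(e)-w_e+\sqrt{\beta\log T/n}\Bigr).
\]
Let $Z\ge0$ satisfy $\Prob(Z>z)=\exp(-2z^2)$ for $z\ge0$, so that $\E Z^2=1/2$, and put $W=Z+\sqrt{\beta\log T}$. Lemma~\ref{lem:H} says that the $n$-th argument of $h_e$ is stochastically dominated by $W/\sqrt n$. Taking expectations term by term and using $\sum_{1\le n\le m}n^{-1/2}\le2\sqrt m$ gives
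\[
\E S_e\le\E\sum_{1\le n\le W^2/\Delta_e^2}\frac W{\sqrt n}\le\frac{2\,\E W^2}{\Delta_e}.
\]
Since $\E Z\le1/\sqrt2$, we have $2\,\E W^2\le(1+\sqrt{2\beta\log T})^2$. Summing over $e>K$ and adding Step~1 proves~\eqref{eq:main}.

\textbf{The constants in~\eqref{eq:target}.}
Let $\beta\le4$. For $T\ge14$ we have $1+\sqrt{8\log T}\le\sqrt{12\log T}$, and always $N+2\le\pi^2N/3$. For $T<14$ and $K<N$, the right side of~\eqref{eq:target} exceeds $12\log T+6\ge T\ge R_T$. For $K=N$ the regret is zero.
\end{proof}

\section{Proof of Theorem~\ref{thm:order}}

\begin{proof}
\textbf{Upper bound.}
In Step~2 take $x_k=\max\{w_k,y_k\}$ instead. Then $x\ge y$ and $f^\star\le f(x)$, with no need for symmetry. In an optimistic round the items $1,\dots,k$ all have index at least $w_k$, and hence so does $e=a_k$. Therefore $x_k-y_k$ is either zero or lies between $\Delta_e$ and $U_t(e)-w_e$. In both cases it is at most $h_e(U_t(e)-w_e)$. Apply~\eqref{eq:smooth} and Steps~1 and~3, now charging all items.

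\textbf{Counterexample.}
Here the reward is $w_{a_1}$. Let $m$ be the number of rounds in which item~1 is not first, so $R_T\ge\E m/20$. Item~2 is examined only in these rounds. Use the same sample sequences for all horizons, and fix an outcome with $\widehat w_n(2)\to0.95$, which holds almost surely.

Let $T\to\infty$ through horizons with $m\le T/2$, and let $t\ge T/2$ be the last round in which item~1 is first. It then has at least $T/2-1$ samples. If item~2 has $n\le m$ samples at that time, then
\[
\widehat w_n(2)+\sqrt{\ell_t/n}\le U_t(1)=1+o(1).
\]
As $\ell_t\ge(\frac32-o(1))\log T$, this forces $n\to\infty$, and then $\sqrt{\ell_t/n}\le\frac1{20}+o(1)$. Hence $m\ge(600-o(1))\log T$, which also holds for horizons with $m>T/2$. Fatou's lemma gives $\liminf R_T/\log T\ge30$. The coefficient of $\log T$ in~\eqref{eq:target} is $24/0.95<26$.
\end{proof}

\section{Proof of Theorem~\ref{thm:B}}

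\begin{proof}
Let $P$ be the number of pairs $(r,e)$ in the sum, so $P\ge N-1\ge M$. If $T\le N$, then $R_T\le2P$ and we are done. Otherwise consider the event that $|\widehat w_n(e)-w_e|<\sqrt{1.5\log T/n}$ for all players, all items and all $n\le T$. By Lemma~\ref{lem:H}, its failure contributes at most $T\cdot2MNT\cdot T^{-3}\le2P$ to the regret.

On this event every interval contains its true mean and lies within $(2+\sqrt{1.5})\sqrt{\log T/n}$ of it. By induction, phase $r$ starts with candidates $r,\dots,N$ and never deletes $r$. In particular, there is no regret after the last phase.

Fix $r$, and for $e>r$ put $m_e=\lceil42\log T/(w_r-w_e)^2\rceil$. At turn $m_e+1$ of $e$ in this phase, every player has at least $m_e$ samples of both $e$ and $r$. Since $4(2+\sqrt{1.5})^2<42$, the two intervals are disjoint and $e$ is deleted. Item $r$ has a turn numbered $j+1$ only if another item has survived $j$ turns, so it has at most $\max_em_e+1$ turns. The phase thus lasts at most $2\sum_{e>r}(m_e+1)$ rounds, and
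\[
R_T\le\sum_{r=1}^K\sum_{e>r}\Bigl(\frac{84\log T}{(w_r-w_e)^2}+6\Bigr).
\]
The claim follows from $6<9\log2\le9\log T$.
\end{proof}

\section{Proof of Theorem~\ref{thm:C}}

\begin{proof}
\textbf{Exploration term.}
Let phase $\lambda$ start at round $t_\lambda$. Then $t_1=1$, and $t_{\lambda+1}$ is the least power of two above $t_\lambda+\lambda N$. So $t_{\lambda+1}\ge2t_\lambda$, which gives $\lambda\le t_\lambda$ and hence $t_{\lambda+1}\le4Nt_\lambda$. Thus
\[
2^{\lambda-1}\le t_\lambda\le(4N)^{\lambda-1}.
\]
At most $1+\log_2T$ phases start, so sweeps occupy at most $N(1+\log_2T)^2$ rounds. At least $\lfloor\log T/\log(4N)\rfloor$ phases finish, so there are $\Omega(\log^2T)$ sweeps. If $K=u_1=1$, each sweep costs at least $\delta$, which proves the lower bound.

\textbf{Commitment term.}
Fix a player, an item $e$ and a sign $\sigma$. For the $j$-th placement of $e$ during sweeps, let $I_j$ indicate that it is recorded and $X_j$ that it is attractive. The lists are deterministic and these placements occur in different rounds, so all these variables are independent. With $q_j=\E I_j$, Lemma~\ref{lem:H} gives
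\begin{align*}
&\E\exp\bigl(4\varepsilon I_j(\sigma(X_j-w_e)-\varepsilon)\bigr)\\
&\qquad\le1-q_j\bigl(1-\exp(-2\varepsilon^2)\bigr)\le\exp\bigl(-\tfrac32q_j\varepsilon^2\bigr),
\end{align*}
because $1-\exp(-z)\ge3z/4$ for $0\le z\le1/2$.

After $m$ sweeps, $\sum_jq_j\ge\alpha m$. An estimation error of at least $\varepsilon$ in direction $\sigma$ means that $\sum_jI_j(\sigma(X_j-w_e)-\varepsilon)\ge0$. By Markov's inequality this has probability at most $\exp(-\frac32\alpha m\varepsilon^2)$.

A commitment round $t$ of phase $\lambda$ follows $m\ge\lambda^2/2\ge\log^2t/(2\log^2(4N))$ sweeps. If all errors are below $\varepsilon$, every player chooses $(1,\dots,K)$. With $b=2c\alpha\varepsilon^2$, the commitment rounds therefore cost at most
\begin{align*}
2MN\sum_{t\ge2}\exp(-b\log^2t)&\le2MN\int_{-\infty}^{\infty}\exp(s-bs^2)\,ds\\
&=2MN\sqrt{\pi/b}\,\exp\bigl(1/(4b)\bigr).
\end{align*}
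Adding the exploration term proves the theorem.
\end{proof}

\end{document}
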